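# Width Limits for Differentially Private Interval Observers with Colluding Agents

Claude

*Autonomous unpublished manuscript*

***Abstract*— An interval observer must enclose the true value with probability one. We study what this costs when $n$ agents send one-way messages through a secure aggregator and $(\epsilon,\delta)$-differential privacy must survive if only $h$ of them are honest. For a sum, with identical encoders, adjacency radius $\rho$, a large enough data range and $0<10\delta\le\epsilon\le2$, the optimal width is, up to universal constants,**

$$\Gamma=\frac{\rho}{\epsilon}\left(\frac{n\ell}{h}+(n-h)\sqrt{\frac{\ell}{h}}\right),\qquad \ell=\ln\frac{\epsilon}{\delta}.$$

**The lower bound holds for every commutative and associative aggregation rule. It is attained over an infinite horizon by ordinary addition when $h\le n/2$, and with saturating adders for all $h$. For fixed privacy parameters and a fixed honest fraction below one, it follows that the optimal zero-failure error for summing bits in the robust shuffle model is $\Theta(\sqrt n)$, whereas a trusted curator achieves constant error. We also give partial results for agents with distinct encoders.**

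## I. Introduction

Monitoring systems for traffic, power demand or industrial production often publish totals computed from sensitive individual signals. When these totals feed safety decisions, guaranteed bounds can be more useful than point estimates. Degue and Le Ny [1] showed that such bounds are compatible with differential privacy. Each agent adds truncated Laplace noise [2] to its measurements, and an interval observer accounts for the noise amplitude. Related zonotopic estimators appear in [3]. This architecture requires no trust, but the amplitudes add up, so the enclosure of a total widens linearly with the number $n$ of agents.

The usual remedy is to reveal only an aggregate of the messages, through a secure adder or a shuffler, so that the agents can share the noise [4], [5]. For sums and fixed privacy parameters, this reduces the typical error from $\Theta(\sqrt n)$ [6] to the constant error of a trusted curator [7], even if a fixed fraction of the agents collude. Without collusion, the shuffle model can statistically emulate any central mechanism [8]. With collusion, lower bounds have been derived through pan-privacy [9]. That route gives nothing here, because a pan-private counter achieves constant guaranteed error by adding truncated noise at the beginning and end of the stream. To our knowledge, the optimal guaranteed error under collusion has not been determined.

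The main contribution of this article is to determine it for sums, under the assumptions stated in the abstract. For fixed privacy parameters and identical encoders, $\Gamma$ gives the following widths.

| Honest agents | Optimal width |
|---|---|
| $h=1$, as in [1] | $\Theta(n)$ |
| $h\le n/2$ | $\Theta(n/\sqrt h)$ |
| $h\ge n/2$ | $\Theta(1+(n-h)/\sqrt n)$ |

Thus linear growth is unavoidable in the trust model of [1], and a secure aggregator gains only a factor $\sqrt n$ when half of the agents may collude. In the other direction, a construction with saturating counters tolerates $O(\sqrt n)$ colluders at constant width. The lower bound makes no assumption on the form of the messages or on how noise is generated.

Section II states the problem. Sections III and IV prove the lower and upper bounds for identical encoders. Section V treats distinct encoders, and Section VI returns to the market example of [1].

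*Notation.* We write $[n]=\{1,\dots,n\}$ and $\mathbf 1$ for the all-ones vector. The $\ell_1$-norm of a signal sums over agents and times. The letters $c,C$ denote positive universal constants. Message spaces are standard Borel and all maps are Borel. Throughout, $0<10\delta\le\epsilon\le2$, so that $e^{\ell}\ge10$ and $\delta\le1/5$.

## II. Background

### A. System Model

We consider $n$ coupled agents with scalar states,

$$x_{t+1}=Ax_t+w_t,\qquad y_t=x_t+v_t,\qquad z_t=\mathbf 1^{\mathrm T}x_t. \tag{1}$$

Agent $i$ holds the signal $y^{(i)}$, and $z_t$ is to be estimated.

**Assumption 1.** *We have $A\mathbf 1=\mathbf 1$. The admissible trajectories are those with $w_t\in[0,W]^n$, $v_t\in[0,V]^n$ and $x_0\in[\underline x,\overline x]^n$, where $\overline x-\underline x\ge V$.*

### B. Protocols and Differential Privacy

Agent $i$ has a private seed $\xi_i$, uniform on $[0,1]$ and independent of the other seeds. At time $t$ it sends the message $f_{i,t}(y^{(i)}_{0:t},\xi_i)$. Messages are combined by a commutative and associative operation $\oplus$, and $Y_H$ denotes the sequence of combined messages of a set $H$ of agents. The observer computes $[\underline z_t,\overline z_t]$ from $Y_{[n]}$ up to time $t$. No information is sent back to the agents.

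The protocol is *anonymous* if the encoders $f_{i,t}$ do not depend on $i$. Secure summation corresponds to $\oplus=+$. The multi-message shuffle model corresponds to anonymous encoders and union of multisets.

**Definition 1.** *A protocol is $h$-private if, for every $H$ with $|H|\ge h$, all data with $\|y-\tilde y\|_1\le\rho$ and every measurable $\mathcal S$,*

$$\mathbb P_y(Y_H\in\mathcal S)\le e^\epsilon\,\mathbb P_{\tilde y}(Y_H\in\mathcal S)+\delta. \tag{2}$$

This protects $H$ when the other agents drop out or share their messages with the observer. For a shuffler, it is the robust shuffle privacy of [9]. Public randomness, with privacy required for each of its values as in [9], can be fixed in our lower bounds and is omitted. The input perturbation mechanism of [1] is $1$-private.

### C. Problem Statement

For (1), we require (2) for all real signals. An interval observer has *width* $\Delta_t$ at time $t$ if, for every admissible trajectory,

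$$\underline z_t\le z_t\le\overline z_t\le\underline z_t+\Delta_t\quad\text{with probability one.}$$

We first study the *one-shot problem*. It has a single time step, inputs $y_i\in[0,R]$ and target $S_{[n]}$, where $S_H=\sum_{i\in H}y_i$. Its width $\Delta$ is defined in the same way.

## III. Lower Bound for Anonymous Protocols

**Theorem 1.** *Every anonymous $h$-private protocol for the one-shot problem satisfies*

$$\Delta\ge\frac n2\min\Big\{R,\frac{\rho\ell}{4\epsilon h}\Big\},\qquad \Delta\ge\frac{n-h}{16}\min\Big\{R,\frac\rho\epsilon\sqrt{\frac\ell h}\Big\}. \tag{3}$$

*In particular, $\Delta\ge\Gamma/24$ if $R\ge R_0:=(\rho/\epsilon)\max\{\ell/h,\sqrt{\ell/h}\}$. If $R=\rho$, then (3) holds even when the inputs are restricted to $\{0,\rho\}$.*

The idea is that an observer with a small guaranteed error can be turned into an estimator of $S_H$ whose error barely depends on any single agent. Such an error is too concentrated to provide privacy.

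Fix a finite set $\mathcal Y\subset[0,R]$. Give $\mathcal A=\mathcal Y\times[0,1]$ the uniform probability measure $\mu$, and write $r_i=(y_i,\xi_i)$. The error

$$\mathcal E(r_1,\dots,r_n)=S_{[n]}-\underline z(Y_{[n]}) \tag{4}$$

lies in $[0,\Delta]$ almost everywhere. Suprema and infima over powers of $\mathcal A$ are understood in the essential sense, so they preserve Borel measurability.

**Lemma 1.** *Consider an anonymous protocol of width $\Delta$. Let $H=[h]$ and $\lambda=\Delta/(n-h+1)$. There is a statistic $T(Y_H)$ such that $\Psi=S_H-T(Y_H)$ has the following properties almost everywhere on $\mathcal A^h$. It lies in $[0,\Delta]$. For each $i\in H$, it lies in an interval of length $\lambda$ that depends only on $r_{-i}=(r_j)_{j\in H\setminus\{i\}}$.*

*Proof.* Put $m=n-h$. For $r\in\mathcal A^h$ and $r'\in\mathcal A^{h-1}$, define

$$\Psi_k(r)=\sup_{a\in\mathcal A^k}\ \inf_{b\in\mathcal A^{m-k}}\mathcal E(r,a,b),\qquad 0\le k\le m,$$

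$$G_k(r')=\sup_{a\in\mathcal A^k}\ \inf_{b\in\mathcal A^{m+1-k}}\mathcal E(r',a,b),\qquad 0\le k\le m+1.$$

All these functions lie in $[0,\Delta]$ almost everywhere. By (4) and associativity, $\Psi_k-S_H$ is a function of $Y_H$. The same then holds for $\Psi-S_H$, where $\Psi=\frac1{m+1}\sum_{k=0}^m\Psi_k$.

Anonymity makes $\mathcal E$ symmetric. Moving $r_i$ into the infimum can only decrease $\Psi_k$, and moving it into the supremum can only increase it. By Fubini's theorem, almost everywhere,

$$G_k(r_{-i})\le\Psi_k(r)\le G_{k+1}(r_{-i}).$$

Average over $k$. The difference between the upper and lower bounds telescopes to $(G_{m+1}-G_0)/(m+1)\le\lambda$. □

*Proof of Theorem 1.* Let

$$k=\Big\lfloor\frac1\epsilon\ln\Big(1+\frac{e^\epsilon-1}{4\delta}\Big)\Big\rfloor,\qquad D=k\rho.$$

Since $\delta\le1/5$, we have $k\ge1$. The inequalities $\epsilon\le e^\epsilon-1\le3.2\epsilon$, $1+x/4\ge\sqrt x$, and $\lfloor x\rfloor\ge x/2$ for $x\ge1$ give $\ell/4\le k\epsilon\le\ell$. Iterating (2) $k$ times shows that inputs at distance at most $D$ satisfy

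$$\mathbb P_y(Y_H\in\mathcal S)\le e^\ell\,\mathbb P_{y'}(Y_H\in\mathcal S)+1/4. \tag{5}$$

On $H=[h]$, take $y=0$. Take $y'$ with sum $D'=\min\{D,hR\}$ and $\lceil D'/R\rceil$ nonzero entries. If $R=\rho$, then $y'$ and the intermediate inputs used in (5) can be taken in $\{0,\rho\}^h$. Apply Lemma 1, with $\mathcal Y$ the set of entries of $y$ and $y'$.

Changing coordinates one at a time shows that $\Psi$ lies almost everywhere in a fixed interval of length $\min\{\Delta,h\lambda\}$. If $D'$ exceeded this length, the laws of $T=S_H-\Psi$ under $y$ and $y'$ would be mutually singular, contradicting (5). Hence

$$D'\le\min\{\Delta,h\lambda\}. \tag{6}$$

It follows that $\Delta\ge D'\max\{1,(n-h+1)/h\}\ge nD'/(2h)$, which is the first bound in (3).

For the second bound, it suffices to show that $\lambda\ge\frac1{16}\min\{R,(\rho/\epsilon)\sqrt{\ell/h}\}$. This holds if $\lambda\ge\min\{R,D\}/4$, so assume otherwise. Then (6) forces $D'=D$. Changing one input moves the mean of $\Psi$ by at most $\lambda$. Therefore

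$$\mathbb E_{y'}T-\mathbb E_yT\ge D-\lambda\lceil D/R\rceil\ge D/2.$$

Let $\mathcal S$ be the event that $T$ is below the midpoint of these two means. By Lemma 1, for fixed inputs, the martingale obtained by revealing the seeds one at a time has $h$ increments, each with conditional range at most $\lambda$. The bounded differences inequality [10] gives

$$\mathbb P_y(\mathcal S)\ge1-p,\qquad\mathbb P_{y'}(\mathcal S)\le p,\qquad p=\exp\Big(-\frac{D^2}{8h\lambda^2}\Big).$$

By (5), $p\ge\frac{3}{4(1+e^\ell)}\ge e^{-2\ell}$. Thus

$$\lambda\ge\frac{D}{4\sqrt{h\ell}}\ge\frac{\rho}{16\epsilon}\sqrt{\frac\ell h}.$$

Finally, if $R\ge R_0$, the two terms of $\Gamma$ are at most $8\Delta$ and $16\Delta$. □

**Corollary 1.** *Fix $\epsilon,\delta$ and $\gamma\in(0,1)$, and let $\rho=1$ and $h=\lceil\gamma n\rceil$. Among $h$-private shuffle protocols for summing $n$ bits, the smallest error that can be guaranteed with probability one is $\Theta(\sqrt n)$.*

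*Proof.* An error guarantee $\alpha$ gives an interval of width $2\alpha$, so Theorem 1 gives the lower bound. For the upper bound, let $q=\lfloor\delta\sqrt h\rfloor$, which is positive for large $n$. Agent $i$ sends $qy_i+\beta_i$ identical tokens, where $\beta_i$ is a fair bit. The number of tokens determines the sum within an interval of width $n/q$. A binomial law with at least $h$ fair trials is unimodal, with largest atom at most $1/\sqrt h$. Shifting it by $q$ therefore changes it by at most $\delta$ in total variation. □

## IV. Design of an Order-Optimal Observer

We use the following fact to cover an infinite horizon. In finite dimension it is essentially [11, Theorem 4.3].

**Lemma 2.** *Let $N_t$ be iid with a symmetric log-concave density and distribution function $F$. Suppose that $F(x+\rho')\le e^\epsilon F(x)+\delta'$ for all $x$. Then, whenever $\|d\|_1\le\rho'$,*

$$\mathbb P(N+d\in\mathcal S)\le e^\epsilon\,\mathbb P(N\in\mathcal S)+\delta'.$$

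*Proof.* First let $\mathcal S$ depend on finitely many coordinates. We may assume that $\mathbb P(N\in\mathcal S)<1$. Let $x$ be the largest solution of $F(x)=\mathbb P(N\in\mathcal S)$. Log-concave location families have monotone likelihood ratios. By the Neyman–Pearson lemma, shifting coordinate $t$ therefore turns an upper bound $F(x')$, with $x'\ge x$, into the upper bound $F(x'+|d_t|)$. Shifting the coordinates in turn gives $F(x+\rho')$. A general $\mathcal S$ can be approximated by cylinder sets under both laws at once. □

A *saturating adder* with level $\tau\ge0$ is the operation $a\oplus b=\min\{a+b,\tau\}$ on $[0,\tau]$. It is commutative and associative.

**Theorem 2.** *For every $1\le h\le n$, there is an anonymous $h$-private protocol that encloses $\mathbf 1^{\mathrm T}y_t$ with width at most $C\Gamma$, for all real signals and all $t\ge0$. It uses one ordinary adder and $O(\log(2h))$ saturating adders. If $h\le n/2$, the ordinary adder alone suffices.*

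Each agent reports its noise to two saturating counters. For typical noise, the honest agents saturate both counters, which then reveal nothing. If the total noise is too large, one counter stays unsaturated and the observer can subtract that noise exactly. Weaker layers of noise protect the data at the rare times when this happens.

*Proof.* **Construction.** Set

$$g=\lceil384\ell\rceil,\quad k=\lceil g/h\rceil,\quad M=hk,\quad u=\sqrt{gM/96},\quad b=\frac{3g\rho}{\epsilon u}.$$

Let $u_j=2^{j/2}u$. Use the layers $j=0,1,\dots$ up to the first one with $u_j\ge M$. There are $O(\log(2h))$ of them.

Independently for each time and layer, agent $i$ draws $\zeta_{i,j}$, a sum of $k$ independent uniform variables on $[-1,1]$. It sends

$$y^{(i)}_t+b\sum_j2^{-j}\zeta_{i,j}$$

to the ordinary adder. For each $j$, it also sends $k+\zeta_{i,j}$ and $k-\zeta_{i,j}$, clipped at $\tau_j=\max\{M-u_j,0\}$, to two adders with level $\tau_j$.

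**Width.** If either counter of layer $j$ is unsaturated, the observer learns $\sum_{i\in[n]}\zeta_{i,j}$ and removes it. Otherwise this sum has absolute value at most $nk-\tau_j\le(n-h)k+u_j$. The remaining error is thus at most $2(n-h)bk+4bu$. Now

$$bu=\frac{3g\rho}\epsilon,\qquad bk\le\frac{30\rho}\epsilon\Big(\sqrt{\frac gh}+\frac gh\Big),$$

which gives width $C\Gamma$. Without the counters, the error is at most $2nbk$. This is also $O(\Gamma)$ when $h\le n/2$, and removing the counters cannot weaken privacy.

**Noise estimates.** Let $F$ be the distribution function of a sum of $M$ independent uniforms on $[-1,1]$. Both $F$ and its density are log-concave. Hoeffding's inequality gives

$$F(-u_j)\le\exp(-2^{j+1}\ell). \tag{7}$$

Split the sum into $g$ blocks with at least $M/(2g)$ terms each. A block is symmetric, with variance $\sigma^2\ge M/(6g)$ and fourth moment at most $3\sigma^4$. By the Paley–Zygmund inequality, it is at most $-\sigma/2$ with probability at least $3/32>e^{-3}$. Hence $F(-2u)\ge e^{-3g}$. Concavity of $\ln F$ now gives

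$$(\ln F)'(x)\le\frac{3g}u=\frac{\epsilon b}\rho\qquad(x\ge-u). \tag{8}$$

Let $F_j$ be the distribution function of the sum conditioned to lie in $[-u_j,u_j]$. By (7) and (8) at $x=0$, its density is at most $\epsilon b/\rho$. By (8), $F(x+\rho/b)\le e^\epsilon F(x)$ for $x\ge-u$. Consequently,

$$F_0(x+\rho/b)\le e^\epsilon F_0(x)+\frac{(e^\epsilon-1)F(-u)}{1-2F(-u)}\le e^\epsilon F_0(x)+3.3\,\epsilon e^{-2\ell}. \tag{9}$$

For $|x|\le u$ this is a direct substitution. It extends to $x<-u$ by monotonicity and is trivial for $x>u$.

**Privacy.** It suffices to treat $|H|=h$. Further honest agents add a signal to the total, which can be assigned to one member of $H$, and noise that is independent of the data.

Let $N_{t,j}$ be the layer-$j$ noise summed over $H$ at time $t$. Let $J_t$ be the first layer with $|N_{t,j}|\le u_j$, which exists by the choice of the last layer. Both counters of layer $J_t$ are saturated.

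Give the adversary every $J_t$ and every $N_{t,j}$ with $j\ne J_t$. This information is independent of the data. Given it, $Y_H$ is a function of the sequence

$$S_{H,t}+b2^{-J_t}N_{t,J_t},$$

and the variables $N_{t,J_t}$ are independent, with distribution functions $F_{J_t}$.

Adjacent data change $S_H$ by a signal $d$ with $\|d\|_1\le\rho$. By Lemma 2 and (9), the part of $d$ supported on $\{t:J_t=0\}$ costs $(\epsilon,3.3\epsilon e^{-2\ell})$. Shifting a unimodal density changes its law in total variation by at most the shift times its maximum. The rest of $d$ therefore adds at most

$$\sum_{t:J_t\ge1}2^{J_t}\epsilon|d_t|/\rho.$$

By (7), $\mathbb P(J_t=j)\le2e^{-2j\ell}$ for $j\ge1$, so this sum has expectation at most $4.1\epsilon e^{-2\ell}$. Averaging over the side information gives (2), with additive term $7.4\epsilon e^{-2\ell}\le\epsilon e^{-\ell}=\delta$. □

We can now return to the dynamic problem.

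**Theorem 3.** *Let Assumption 1 hold. For every anonymous $h$-private interval observer for (1) and every $t\ge1$, the quantity $\Delta_t-nV$ satisfies both bounds in (3) with $R=W$. If $W\ge R_0$, then*

$$\Delta_t\ge nV+\Gamma/24.$$

*Conversely, there is such an observer with $\Delta_t\le nV+C\Gamma$ for all $t\ge0$.*

*Proof.* The upper bound follows from Theorem 2, since $z_t\in\mathbf 1^{\mathrm T}y_t-[0,nV]$.

For the lower bound, take $y_s=\overline x\mathbf 1$ for $s<t$ and $y_t=\overline x\mathbf 1+\tilde y$, with $\tilde y\in[0,W]^n$. Because $A\mathbf 1=\mathbf 1$, both $x=y$ and $x=y-V\mathbf 1$ are admissible up to time $t$. Hence

$$[\,\underline z_t+nV-n\overline x,\ \overline z_t-n\overline x\,]$$

contains $\mathbf 1^{\mathrm T}\tilde y$ with probability one. All agents have the same past. Their messages up to time $t$ therefore form an anonymous $h$-private one-shot protocol of width $\Delta_t-nV$, and Theorem 1 applies. □

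## V. Agents with Distinct Encoders

Anonymity was used to make the error (4) symmetric. Without it, the problem resembles collective coin flipping, where majority tolerates about $\sqrt n$ cheaters but asymmetric functions tolerate $n/\operatorname{polylog}n$ [12]–[14].

**Theorem 4.** *Let $h<n$ and $\theta=1-h/n$. Every $h$-private one-shot protocol for inputs in $\{0,\rho\}$, anonymous or not, satisfies*

$$\Delta\ge\frac\rho7\,(\theta^2n)^{\theta/(72\ln(2/\theta))}. \tag{10}$$

*If $h\le n/4$, it also satisfies*

$$\Delta\ge\frac\rho{301}\,\frac{n^{1-256h/n}}{\sqrt h}. \tag{11}$$

For fixed privacy parameters, (11) shows that the order $n/\sqrt h$ remains optimal when $h=O(n/\log n)$. By (10), any fixed fraction of colluders forces a width that grows as a power of $n$.

The proof adapts the principle that functions with small influences are noise sensitive [15]. It uses the entropy proof of the level-one inequality [16].

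*Proof.* **Step 1: a variance bound.** Let the inputs be independent and uniform on $\{0,\rho\}$. For $|H|=h$ and any statistic $T$,

$$\operatorname{Var}\big(S_H-T(Y_H)\big)\ge\rho^2/22. \tag{12}$$

Indeed, condition on all inputs but one, and let $P_0,P_1$ be the two resulting laws of $Y_H$. The mean square deviation of $S_H-T$ from any constant is at least $\frac{\rho^2}4\int\min\{dP_0,dP_1\}$. Applying (2) in both directions shows that this integral is at least $2(1-\delta)/(1+e^\epsilon)>0.19$.

**Step 2: a monotone extension.** We may take $\Delta>0$. For $\sigma\in(\mathcal A\cup\{+,-\})^n$, define $\Psi(\sigma)\in[0,1]$ from $\mathcal E/\Delta$ as follows. Substitute the entries of $\sigma$ that belong to $\mathcal A$. Take the infimum over the positions marked $-$, and then the supremum over those marked $+$.

Fix $0<\eta\le1/4$. Let the $\sigma_i$ be independent, equal to $+$ or $-$ with probability $\eta/2$ each, and otherwise drawn from $\mu$. As in Lemma 1, almost surely,

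$$\Psi|_{\sigma_j=-}\le\Psi\le\Psi|_{\sigma_j=+}.$$

Write $\partial_j=\Psi|_{\sigma_j=+}-\Psi|_{\sigma_j=-}$ and $\lambda_0=2/(\eta^2n)$.

As long as some free coordinate has $\mathbb E\partial_j>\lambda_0$, fix it to $+$. Each such step raises $\mathbb E\Psi$ by more than $1/(\eta n)$. The process therefore leaves a set $I$ of $m\ge(1-\eta)n$ free coordinates, all with $\mathbb E\partial_j\le\lambda_0$.

Let $K$ contain each element of $I$ independently with probability $s$, and define

$$U(s)=\mathbb E_K\operatorname{Var}\big(\mathbb E[\Psi\mid\sigma_K]\big),\qquad Q(s)=\frac1m\sum_{j\in I}\mathbb E\big(\mathbb E[\partial_j\mid\sigma_K]\big)^2.$$

The orthogonal Hoeffding decomposition shows that $Q$ is nondecreasing and that $U(s)=\sum_{k\ge1}a_ks^k$, with $a_k\ge0$ and $\sum_ka_k\le1$.

Suppose that $s(1-\eta)^2\ge h/n$. The number of revealed coordinates with values in $\mathcal A$ is binomial with mean at least $h$, so it is at least $h$ with probability at least $1/2$. On this event, choose $h$ of these positions to form $H$, and condition on all the other revealed coordinates. Then $\Delta\,\mathbb E[\Psi\mid\sigma_K]$ has the form $S_H-T(Y_H)$. By (12),

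$$\Delta^2U(s)\ge\rho^2/44\qquad\text{whenever } s(1-\eta)^2\ge h/n. \tag{13}$$

**Step 3: growth of the influences.** Let $\varphi\in[0,1]$ be a function of independent coordinates distributed as above, with mean $\alpha$. We claim that

$$\sum_i\big(\mathbb E[\varphi\mid\sigma_i=+]-\mathbb E[\varphi\mid\sigma_i=-]\big)^2\le\frac8{\eta^2}\,\alpha^2\ln\frac1\alpha. \tag{14}$$

The case $\alpha=0$ is trivial. Otherwise, let $\nu$ have density $\varphi/\alpha$. Its relative entropy is at most $\ln(1/\alpha)$ and at least the sum of the relative entropies of its marginals $\nu_i$. The $i$th difference in (14) equals $(2\alpha/\eta)(\nu_i(+)-\nu_i(-))$. Pinsker's inequality proves the claim.

For any square-integrable $G$, the Hoeffding decomposition also gives

$$\frac d{ds}\,\mathbb E\big(\mathbb E[G\mid\sigma_K]\big)^2=\sum_{j\in I}\mathbb E\operatorname{Var}_{\sigma_j}\big(\mathbb E[G\mid\sigma_{K\cup\{j\}}]\big).$$

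Taking $G=\Psi$ yields $U'\le mQ/4$. Next take $G=\partial_i$ and sum over $i$. Since $\partial_i$ does not depend on $\sigma_i$,

$$mQ'=\frac1{1-s}\sum_{j\in I}\mathbb E\sum_{i\in I\setminus(K\cup\{j\})}\operatorname{Var}_{\sigma_j}\big(\mathbb E[\partial_i\mid\sigma_{K\cup\{j\}}]\big).$$

Bound each variance by the mean square deviation from the value at $\sigma_j=-$. Given $\sigma_{K\cup\{j\}}$, these deviations are exactly the differences in (14) for $\varphi=\Psi-\Psi|_{\sigma_j=-}$. Moreover, $0\le\varphi\le\partial_j$, so the conditional mean of $\varphi$ is at most $\mathbb E[\partial_j\mid\sigma_K]$.

The function $x\ln(e/x)$ is increasing and concave on $[0,1]$. Hence (14) and Jensen's inequality give, for $s\le1/2$,

$$Q'\le\frac8{\eta^2}\,Q\ln\frac eQ.$$

If $Q(0)=0$, then $Q$ vanishes identically. Otherwise, integrate this inequality for $\ln(e/Q)$, using $Q(0)\le\lambda_0^2$. In both cases $Q(s)\le e\lambda_0^{2\exp(-8s/\eta^2)}$, and so

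$$U(s)\le ns\,\lambda_0^{2\exp(-8s/\eta^2)}\qquad(s\le1/2). \tag{15}$$

**Step 4: choice of parameters.** For (11), take $\eta=1/4$ and $s=2h/n$. Then (15) gives $U(s)\le2048\,h\,n^{-2(1-256h/n)}$, and (13) applies.

For (10), take $\eta=\theta/4$, $s_0=\theta^2/512$ and $s_1=1-\theta/2$. We have

$$U(s_0)\le(\theta^2n)^{-1/2}.$$

This follows from (15) and $e^{-1/4}\ge3/4$ if $\theta^2n\ge32$, and from $U(s_0)\le s_0$ otherwise. Jensen's inequality for the weights $a_k$ gives $U(s_1)\le U(s_0)^\beta$, where

$$\beta=\frac{\ln s_1}{\ln s_0}\ge\frac\theta{18\ln(2/\theta)}.$$

Since $U(s_0)\le1$, we may replace $\beta$ by this lower bound. Finally, $s_1(1-\eta)^2\ge1-\theta$, so (13) gives (10). □

Anonymity cannot simply be removed from Theorem 1. To see this, we use Meka's version [17, Theorem 1.2] of the Ajtai–Linial construction [14]. For large $n$, it provides a function $\phi:\{0,1\}^n\to\{0,1\}$ with $\mathbb P(\phi=1)\in[0.4,0.6]$ and the following property. For any set of $q$ variables, a uniform assignment to the other variables leaves $\phi$ undetermined with probability at most $Cq\log^2n/n$.

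**Proposition 1.** *If $n$ is large and $n-h\le c\,\delta n/\log^3n$, there is an $h$-private protocol with distinct encoders that encloses $\mathbf 1^{\mathrm T}y_t$ for all $t\ge0$ with width $O(\rho\ell/\epsilon)$.*

*Proof.* We use the standard passage from resilient coins to leader election. Each agent draws $p=\lceil\log_{5/3}n\rceil$ fair bits once, forming row $i$ of a matrix $B$. Applying $\phi$ to the columns gives a string whose values each have probability at most $1/n$. Group these values greedily into $n$ classes of probability at most $2/n$. The class of the string defines a leader $\iota(B)\in[n]$.

At each time, agent $i$ sends a table indexed by all $n\times p$ binary matrices $B^*$. The entry at $B^*$ is $+\infty$ if row $i$ of $B^*$ differs from the agent's own row. Otherwise the entry is $y^{(i)}_t$, plus $\zeta^{(i)}_t$ if $\iota(B^*)=i$. Here $\zeta^{(i)}$ is the bounded infinite-horizon noise of [1, Theorem 2] for the parameters $(\epsilon,\delta/2)$. Its amplitude is $(\rho/\epsilon)\ln(1+\epsilon e^\epsilon/\delta)$.

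Tables are added entrywise. The total has exactly one finite entry, which contains a single noise term. This gives the width.

Now let $|H|\ge h$. The rows in $H$ determine a leader that belongs to $H$, except with probability at most $(n-h)(Cp\log^2n+2)/n\le\delta/2$. In that case, all finite entries of $Y_H$ at time $t$ equal $S_{H,t}+\zeta^{(\iota)}_t$, and their positions do not depend on the data. This proves (2). □

The tables are exponentially large, so Proposition 1 is only an existence result. Together with (10), it shows that, for fixed privacy parameters and distinct encoders, the largest coalition compatible with bounded width lies between $\Omega(n/\log^3n)$ and $O(n\log\log n/\log n)$. For anonymous protocols it is $\Theta(\sqrt n)$.

## VI. Example

The market model of [1] has a ring of firms with $A\mathbf 1=\mathbf 1$, together with $W=V=\rho=1$, $\epsilon=\ln3$ and $\delta=0.1$. It satisfies Assumption 1 and our condition on the privacy parameters.

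Let the number of firms grow. Without privacy, the optimal width for total production is $nV$, by the two trajectories used in the proof of Theorem 3. That theorem shows that anonymous $h$-private observers must add

$$\Theta\Big(\frac nh+\frac{n-h}{\sqrt h}\Big)$$

to this width at every time $t\ge1$, and that this order suffices. For $h=1$, the linear cost of input perturbation can thus be improved only by a constant factor.

One such improvement follows from [11]. By Lemma 2, the scalar truncated Laplace law of [2] already works over an infinite horizon. Its amplitude here is $\ln11/\ln3\approx2.18$, compared with approximately $2.60$ in [1].

## VII. Conclusion

For anonymous one-way protocols, a large enough data range and $0<10\delta\le\epsilon\le2$, we have determined the optimal guaranteed width for a sum, up to constants, for every number of colluders. We have not optimized the constants. Two gaps remain. For distinct encoders, our bounds do not match in general when $h\gg n/\log n$. When $n-h=o(n)$, our matching construction uses saturating adders, and we do not know whether ordinary addition or shuffling can achieve the same width. Protocols with feedback to the agents are outside the scope of the lower bounds.
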